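\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cp}[1]{[\![#1]\!]}
\DeclareMathOperator{\diag}{diag}

\title{No Overparametrization Is Needed after Whitening:\\
\Large Global Convergence of Proximal ALS and Gradient Descent\\
for Tensors with Linearly Independent Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A COLT 2026 open problem asks whether an iterative method can decompose a smoothed rank-$r$ tensor in $\R^{n\times n\times n}$ from random initialization with $k=o(r^2)$ components. A recent partial answer uses about $r^{5/3}$ components and needs nearly orthogonal factors with nearly equal weights. We show that the optimal value $k=r$ suffices for every tensor whose three factor matrices have full column rank. This covers smoothed tensors with arbitrary base factors whenever $n\ge r$.

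The method first orthonormalizes the three unfoldings in turn. We prove that this makes the hidden factors orthogonal up to error $\eta$ in $O(\log\kappa+\log\log(1/\eta))$ steps, where $\kappa$ is the condition number of one factor matrix. It then runs proximal alternating least squares (ALS) or plain gradient descent on the whitened tensor, from one small Gaussian initialization. We prove that both converge globally, in polynomial time and with high probability, on orthogonal tensors with polynomially bounded weight ratio. No restart, clustering, pruning or explicit deflation is used. The proximal parameter of ALS may be doubly exponentially small if the initialization is scaled with it, but it must be positive. All guarantees are in exact arithmetic.
\end{abstract}

\section{Introduction}

Tensor decomposition is a basic test of whether local search can find hidden features. One observes $T=\sum_{j=1}^r a_j\otimes b_j\otimes c_j$ and minimizes
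\begin{equation}\label{eq:objective}
\Big\|T-\sum_{i=1}^k x_i\otimes y_i\otimes z_i\Big\|^2
\end{equation}
by ALS or gradient descent. When the factors are linearly independent, an eigendecomposition finds them~\cite{harshman,lra}. The iterative methods used in practice are much less well understood. Their general guarantee needs $k=O(r^2)$ components~\cite{asv}. A model of that size can fit every $r\times r\times r$ tensor, so it need not learn any feature.

Arvanitakis et al.~\cite{open} asked whether $k=o(r^2)$ is possible on smoothed instances. Zhang et al.~\cite{valg} obtained $k=\Theta(r^{5/3}\log^{5/2}r)$ by combining independent power iterations, certification, clustering and ALS. Their theorem requires nearly orthogonal base factors with weights within a factor $1+1/800$ of each other. They left arbitrary base factors open.

Two obstacles remain. Correlated factors destroy the attraction of an iterate to a single component. And even for orthogonal factors, independent searches keep finding the same components, which wastes columns. We remove the first obstacle by changing the norm in \eqref{eq:objective}, and the second by starting from small factors.

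\paragraph{Contributions.}
\begin{enumerate}
\item We prove that alternating orthonormalization of the unfoldings drives every tensor with linearly independent factors to an orthogonal tensor with equal weights (Theorem~\ref{thm:white}). The convergence is global and doubly exponential. It follows from a dimension-free inequality for Hadamard products.
\item We prove that proximal ALS and gradient descent converge on orthogonal tensors with $k=r$, from a small random start (Theorem~\ref{thm:orth}). The columns grow one at a time, and each takes a component that is still free. For ALS, the number of sweeps depends on the proximal parameter $\mu\in(0,1]$ only through $\log\log(16/\mu)$.
\item Together these give a positive answer to the upper-bound question for $n\ge r$, with $k=r$ and no condition on the geometry of the base factors (Theorem~\ref{thm:main} and Corollary~\ref{cor:smooth}). The running time is polynomial in the logarithm of the inverse smoothing level.
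\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:method} describes the method, and Section~\ref{sec:results} states the results. Sections~\ref{sec:white}--\ref{sec:assembly} contain the proofs. We end with the limitations and some open questions.

\section{Related Work}\label{sec:related}

\subsection{Alternating least squares}
The survey~\cite{jgka} notes that convergence of ALS from a random start is unknown even for orthogonal tensors. Hu et al.~\cite{hu} prove fast local convergence for orthogonal and incoherent tensors. Sharan and Valiant~\cite{sv} prove global convergence for incoherent factors after adding orthogonalization and periodic re-randomization. Proximal ALS, also called regularized ALS, was proposed in~\cite{navasca}. Its known general theory concerns convergence to stationary points~\cite{lkn,xuyin}. To our knowledge, no earlier result shows that it reaches a global optimum from a random start with $k=o(r^2)$.

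\subsection{Gradient methods from small initialization}
Wang et al.~\cite{wang} analyze a gradient method with re-initialization and polynomial overparametrization. Ge et al.~\cite{grwz} show that a modified, overparametrized gradient flow learns an orthogonal tensor by implicit deflation. The closest analysis to our second stage is that of Ren et al.~\cite{rnwl}, for online SGD on mildly overparametrized two-layer networks with orthogonal teachers. We take from these works the idea that small columns grow at separated times, in a greedy order fixed by the initialization. We add exact parametrization with a linear rate, and a scale-free argument that handles the large, unbalanced jumps of ALS.

\subsection{Whitening and tensor scaling}
Reducing to the orthogonal case is standard when a suitable second-moment matrix is available~\cite{aghkt}. Kiers~\cite{kiers} proposed orthonormalizing the modes of a tensor to speed up ALS on collinear data. The same iteration is known as tensor scaling~\cite{vdd,bgoww}, and Kempf--Ness theory~\cite{kn} identifies its limit. So neither the iteration nor its limit is new. The general bound of~\cite{bgoww} is polynomial in the inverse accuracy, whereas ours is doubly logarithmic for the tensors considered here. Singh and Solomonik~\cite{ss} study a different change of norm, built from the current factors, and prove local convergence.

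\section{The Method}\label{sec:method}

Write $\cp{X,Y,Z}=\sum_i x_i\otimes y_i\otimes z_i$, where $x_i,y_i,z_i$ are the columns of $X,Y,Z$. We call the triple $(x_i,y_i,z_i)$ \emph{column $i$}. The norm $\|\cdot\|$ is Euclidean or Frobenius. The symbols $\circ$ and $\odot$ denote the Hadamard and Khatri--Rao products, $T_{(1)}$ is the mode-one unfolding, and $T(\cdot,y,z)$ is contraction in the last two modes.

\subsection{Stage 1: Alternating Whitening}
Set $T^{(0)}=T$. For $\ell=1,\dots,L$, cycle through the modes $1,2,3$. Use Gram--Schmidt to factor the current unfolding of $T^{(\ell-1)}$ as $F_\ell O_\ell$, where $F_\ell$ has full column rank and $O_\ell$ has orthonormal rows. Let $T^{(\ell)}$ be the tensor with unfolding $O_\ell$.

\subsection{Stage 2: Local Search}
Given a target tensor, which we again call $T$, start from $X=0$ and from $Y,Z$ with $k$ columns of independent $\mathcal N(0,\alpha^2)$ entries. Repeat one of the following \emph{sweeps} until the residual is small enough.
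\begin{itemize}
\item \textbf{Proximal ALS.} Replace $X$ by
\[
\arg\min_{X'}\ \|T-\cp{X',Y,Z}\|^2+\mu\|X'-X\|^2
=\big(T_{(1)}(Z\odot Y)+\mu X\big)\big(Y^\top Y\circ Z^\top Z+\mu I\big)^{-1}.
\]
Then update $Y$, and then $Z$, in the same way.
\item \textbf{Gradient descent.} Take one simultaneous gradient step of size $1/\mu$ on $\frac12\|T-\cp{X,Y,Z}\|^2$.
\end{itemize}
The \emph{two-stage method} runs Stage 2 on $T^{(L)}$. It then multiplies the resulting factors by $F_L,\dots,F_1$, each in its own mode.

\section{How Much Overparametrization Is Needed?}\label{sec:results}

\begin{quote}
\textbf{Open question} (\cite{open}, in the form recorded in \cite[Section 4.1.1]{valg})\textbf{.}
Perturb every column of three deterministic $n\times r$ matrices by independent $\mathcal N(0,\rho^2I_n/n)$ noise, with $\rho=1/\mathrm{poly}(r)$. Let $T$ be the resulting tensor. Can an iterative method with $r<k=o(r^2)$ components reach relative error $\epsilon$ in time $\mathrm{poly}(n,r,\log(1/\epsilon))$, with high probability?
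\end{quote}

\paragraph{Formalized setting and preliminaries.}
A tensor $T^\circ=\sum_{j\le r}\lambda_j u_j\otimes v_j\otimes w_j$ is \emph{orthogonal}, with weights $\lambda_j>0$, if each of the families $(u_j)$, $(v_j)$, $(w_j)$ is orthonormal. Throughout, $\epsilon,\delta\in(0,1)$, and $C_0,\dots,C_3$ are sufficiently large absolute constants, chosen in that order. Put $\varphi=(1+\sqrt5)/2$ and
\[
P(n,\Gamma)=\frac{C_0\,n^2k^2\,\Gamma\,\Lambda_\mu}{\delta},
\qquad
\Lambda_\mu=\begin{cases}\log\log(16/\mu)&\text{for proximal ALS},\\ \mu&\text{for gradient descent.}\end{cases}
\]

\paragraph{Technical assumptions.}
\begin{assumption}[Independent factors]\label{as:rank}
$T=\cp{A,B,C}$, where $A,B,C\in\R^{n\times r}$ have full column rank and $C$ has condition number at most $\kappa$.
\end{assumption}

\begin{assumption}[Parameters for accuracy $\epsilon$]\label{as:par}
One of the following holds:
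(i) the method is proximal ALS, $k=r$ and $0<\mu\le1$;
(ii) the method is proximal ALS, $k>r$ and $0<\mu\le\epsilon$;
(iii) the method is gradient descent, $k=r$ and $\mu\ge100$.
\end{assumption}

\paragraph{Main theory.}
\begin{theorem}[Whitening orthogonalizes]\label{thm:white}
Under Assumption~\ref{as:rank}, let $L\ge3$ and suppose that $q_L:=\exp(-\varphi^{L-3}/\kappa^2)\le1/2$. Then $T^{(L)}\in\R^{r\times r\times r}$, and $\|T^{(L)}-T^\circ\|\le4rq_L$ for an orthogonal tensor $T^\circ$ with $r$ weights equal to one.
\end{theorem}

\begin{theorem}[Global convergence on orthogonal tensors]\label{thm:orth}
Let $T^\circ\in\R^{n\times n\times n}$ be orthogonal with $r$ weights in $[1/\Gamma,1]$, and let $P=P(n,\Gamma)$. Suppose that Assumption~\ref{as:par} holds and that
\[
\gamma:=\alpha/\mu\le P^{-C_1},\qquad \|T-T^\circ\|\le\epsilon\gamma^2 .
\]
With probability at least $1-\delta$, Stage 2 on $T$ reaches $\|T-\cp{X,Y,Z}\|\le\epsilon$ within $P^{C_2}\big(1/\gamma+\log(1/\epsilon)\big)$ sweeps. If $T=T^\circ$ and $k=r$, then on the same event the residual tends to zero at a linear rate.
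\end{theorem}

\begin{theorem}[No overparametrization for independent factors]\label{thm:main}
Under Assumption~\ref{as:rank}, take
\[
P=P(r,1),\qquad \alpha=\mu P^{-C_1},\qquad L\ge C_3\big(\log\kappa+\log\log(P/\epsilon)\big),\qquad \epsilon'=\epsilon r^{-L/2}.
\]
Suppose that Assumption~\ref{as:par} holds for accuracy $\epsilon'$, and stop Stage 2 at residual $\epsilon'$. With probability at least $1-\delta$, the two-stage method stops within $P^{C_3}\big(L+\log(1/\epsilon)\big)$ sweeps and returns $k$ components with
\[
\|T-\cp{X,Y,Z}\|\le\epsilon\|T\|.
\]
\end{theorem}

\begin{corollary}[Smoothed tensors]\label{cor:smooth}
Let $n\ge r$, and smooth arbitrary base matrices with column norms at most $M$ at level $\rho>0$. For every $k\ge r$, and with suitable $L,\mu,\alpha$, the two-stage method with proximal ALS reaches relative error $\epsilon$ with probability at least $1-3\delta$. It uses
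\[
\mathrm{poly}\big(n,k,1/\delta,\log(1/\epsilon),\log(1+M/\rho)\big)
\]
arithmetic operations. The same holds with gradient descent and $k=r$.
\end{corollary}

\paragraph{Discussion.}
Corollary~\ref{cor:smooth} answers the question for $n\ge r$ and base norms up to $\exp(\mathrm{poly}(n))$. The value $k=r$ is optimal, because the unfoldings of $T$ have rank $r$. Compared with~\cite{valg}, the number of components drops from $r^{5/3}\log^{5/2}r$ to $r$. The assumptions of weak interference, balanced weights and small smoothing are gone.

\paragraph{Technical role and remaining barrier.}
Stage 1 never identifies a component. It only selects the Kronecker-weighted norm in which Stage 2 works. In Stage 2, the proximal term governs a column while that column is small, and this spreads out the times at which the columns grow. The theorems therefore say nothing about ALS with $\mu=0$, or about unwhitened tensors that are far from orthogonal.

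\section{Analysis of Alternating Whitening}\label{sec:white}

For a positive definite matrix $G$, let $q(G)$ be the least $q\in[0,1)$ such that $(1-q)D\preceq G\preceq D$ for some positive diagonal $D$. This quantity is unchanged by diagonal congruence and by inversion. It is at most $1-1/\mathrm{cond}(G)$.

\begin{lemma}\label{lem:had}
For positive definite $G$ and $H$, we have $q(G\circ H)\le q(G)\,q(H)$.
\end{lemma}

\begin{proof}
Diagonal congruences of $G$ and $H$ induce one of $G\circ H$. So we may assume that $G=I+E$ and $H=I+E'$, where $0\preceq E\preceq dI$, $0\preceq E'\preceq d'I$, $q(G)=d/(1+d)$ and $q(H)=d'/(1+d')$. If $dd'=0$, then $G\circ H$ is diagonal and we are done. Otherwise write
\[
G\circ H=D+E\circ E',\qquad D=I+\diag(E+E').
\]
The Schur product theorem gives $0\preceq E\circ E'\preceq d'\diag E$ and $E\circ E'\preceq d\diag E'$. Average the two upper bounds with weights proportional to $d$ and $d'$:
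\[
E\circ E'\preceq\frac{dd'}{d+d'}\diag(E+E')\preceq\frac{dd'}{1+d+d'}\,D .
\]
The last step uses $\diag(E+E')\preceq(d+d')I$. Hence $D\preceq G\circ H\preceq\frac{(1+d)(1+d')}{1+d+d'}D$, which gives $q(G\circ H)\le\frac{dd'}{(1+d)(1+d')}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:white}]
We have $T_{(1)}=A(C\odot B)^\top$, and $C\odot B$ has the positive definite Gram matrix $H=B^\top B\circ C^\top C$. So $O_1$ has $r$ rows, and $O_1=A'(C\odot B)^\top$ with the square matrix $A'=F_1^\dagger A$. From $I=O_1O_1^\top=A'HA'^\top$ we get $A'^\top A'=H^{-1}$.

The same computation applies at every step. Thus the Gram matrix $G_\ell$ of the factor produced at step $\ell$ satisfies
\[
G_\ell=(G_{\ell-1}\circ G_{\ell-2})^{-1},\qquad G_{-1}=B^\top B,\quad G_0=C^\top C .
\]
By Lemma~\ref{lem:had}, $q(G_\ell)\le q(G_{\ell-1})q(G_{\ell-2})$. Since $q(G_1)\le q(G_0)\le e^{-1/\kappa^2}$, induction gives $q(G_\ell)\le\exp(-\varphi^{\ell-1}/\kappa^2)$ for $\ell\ge0$.

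The factors of $T^{(L)}$ have Gram matrices $G_L,G_{L-1},G_{L-2}$, each with $q(\cdot)\le q_L$. After the columns are normalized, the eigenvalues of each Gram matrix lie in $[1-q_L,(1-q_L)^{-1}]$. Each normalized factor is therefore within $q_L$, in operator norm, of its orthogonal polar factor.

The squared weight of component $j$ is $(G_L)_{jj}(G_{L-1})_{jj}(G_{L-2})_{jj}=(G_L)_{jj}(G_L^{-1})_{jj}$. It lies in the same interval, so the weight is within $q_L$ of one. Replacing the weight and the three unit vectors changes each component by at most $4q_L$.
\end{proof}

\section{Analysis of Local Search}\label{sec:orth}

We prove Theorem~\ref{thm:orth} for proximal ALS first, and treat gradient descent in Section~\ref{sec:gd}. The algorithm and its initialization are invariant under orthogonal changes of basis in each mode. We may therefore take $T^\circ=\sum_{j\le r}\lambda_je_j^{\otimes3}$.

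In this section, $U\lesssim V$ and $U=O(V)$ mean $\|U\|\le P^{C}V$ for an absolute constant $C$ that does not depend on $C_1$. Define $\sigma$ by
\[
\gamma=\sigma^{7/4}.
\]
For large $C_1$, each fixed positive power of $\sigma$ that appears below outweighs all the hidden factors.

Let $X^+$ be the result of an $X$-update, and let $R=T-\cp{X^+,Y,Z}$. The optimality condition and the monotonicity of the loss give
\begin{equation}\label{eq:opt}
\mu(x_i^+-x_i)=R(\cdot,y_i,z_i),\qquad \|R\|\le\|T\|\lesssim1 .
\end{equation}
Every statement about an $X$-update applies equally to the other two modes.

\subsection{Clocks and the Greedy Matching}

While column $i$ is small and component $j$ is not yet fitted, the entries $(X_{ji},Y_{ji},Z_{ji})/\alpha$ will follow a differential equation, with time step $\gamma$ per sweep. Let $Q(a,b,c)=(bc,ac,ab)$.

\begin{lemma}[Clock]\label{lem:clock}
Let $\lambda\in[1/P,1]$ and $|g|,|h|\in[1/P,P]$. The solution of $\bar v'=\lambda Q(\bar v)$ with $\bar v(0)=(0,g,h)$ blows up at time
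\begin{equation}\label{eq:tau}
\tau=\frac1\lambda\int_0^\infty\frac{da}{\sqrt{(a^2+g^2)(a^2+h^2)}}\in[1/P,\,2P^2].
\end{equation}
For $s<\tau$, the absolute value of each entry of $\bar v(s)$ is increasing and lies within $P$ of $1/(\lambda(\tau-s))$. The entries are nonnegative if $g,h>0$. Moreover, there is a function $\psi\ge1/P$ with
\[
\psi'=\lambda\|\bar v\|_\infty\psi,\qquad \|\bar v(s)\|_\infty\lesssim\psi(s)\lesssim\frac1{\tau-s}.
\]
\end{lemma}

\begin{proof}
Flipping two signs or exchanging two coordinates preserves the equation, so assume $g\ge h>0$. Write $\bar v=(a,b,c)$. Differences of squares are conserved, so $b=\sqrt{a^2+g^2}$ and $c=\sqrt{a^2+h^2}$. Then $a'=\lambda bc$ gives \eqref{eq:tau}.

Since $\lambda a^2\le a'\le\lambda(a+P)^2$, we have $a\le1/(\lambda(\tau-s))\le a+P$. Also $a\le c\le b\le a+P$. Finally, take $\psi=a+c$, for which $\psi'=\lambda b\psi$.
\end{proof}

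For $i\le k$ and $j\le r$, define $\bar v_{ij}$, $\psi_{ij}$ and $\tau_{ij}$ from $\lambda_j$ and the initial values $(g,h)=(Y_{ji},Z_{ji})/\alpha$. We work on the following event:
\begin{quote}
All initial entries of $Y/\alpha$ and $Z/\alpha$ have absolute value in $[1/P,P]$, and any two of the times $\tau_{ij}$ differ by at least $1/P$.
\end{quote}
The first condition fails with probability at most $4nk/P$. For the second, write $(g,h)$ in polar coordinates with radius $\varrho$. Given the angle, $\tau=c/\varrho$ for a constant $c\ge\pi/2$. The density of $1/\varrho$ is at most $\max_x x^3e^{-x^2/2}<\pi/2$, so $\tau$ has density at most one. The $\tau_{ij}$ are independent, so the second condition fails with probability at most $(kr)^2/P$. The event thus has probability at least $1-\delta$. The rest of the proof is deterministic.

For $l=1,\dots,r$, let $(i_l,j_l)$ minimize $\tau_{ij}$ among the pairs that share no column or coordinate with an earlier choice. Put $\tau_l=\tau_{i_lj_l}$, so that $\tau_1<\dots<\tau_r$. We will show that column $i_l$ learns component $j_l$ at about sweep $\tau_l/\gamma$. Negating two vectors of a column commutes with the algorithm, so we may assume that $g,h>0$ for each pair $(i_l,j_l)$.

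\subsection{Matched Columns}

Suppose that some columns are \emph{matched} to distinct coordinates $j\le r$, and call the others \emph{waiting}. For a column matched to $j$, the \emph{tilt} of one of its vectors $x$ is $\|x-x(j)e_j\|/x(j)$ if $x(j)>0$, and $\infty$ otherwise. For such a column we write
\[
\lambda=\lambda_j,\qquad (a,b,c)=(\|x\|,\|y\|,\|z\|),\qquad p=abc,\qquad \omega=\frac{b^2c^2}{\mu+b^2c^2}.
\]
Here $\omega$ refers to the $X$-update. The next lemma needs no bound on the individual norms $a,b,c$, which is what allows $\mu$ to be tiny.

\begin{lemma}[One update]\label{lem:one}
There is $K\lesssim1$ with the following property. Suppose that all vectors of matched columns have tilt at most $\beta$ before an $X$-update, that
\begin{equation}\label{eq:nu}
\|T-T^\circ\|+\sum_{m\text{ waiting}}\|x_m^+\|\|y_m\|\|z_m\|\le\nu,
\end{equation}
and that $4K\nu\le\beta\le1/(4K)$. Then every matched column satisfies
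\begin{equation}\label{eq:scalar}
a^+bc=(1+\zeta)\big((1-\omega)p+\omega\lambda\big),\qquad|\zeta|\le K(\beta^2+\nu).
\end{equation}
The tilt of $x^+$ is at most $\beta$. If $p\le2\lambda$, it is at most $(1-\omega/8)\beta$.
\end{lemma}

\begin{proof}
Let hats denote normalized vectors. For a matched column $i$, equation \eqref{eq:opt} rearranges to
\begin{equation}\label{eq:col}
bc\,x_i^+=(1-\omega)\,bc\,x_i+\omega f,\qquad
f=\Big(T-\sum_{m\ne i}x_m^+\otimes y_m\otimes z_m\Big)(\cdot,\hat y_i,\hat z_i).
\end{equation}
For distinct matched columns, $|\langle\hat y_m\otimes\hat z_m,\hat y_i\otimes\hat z_i\rangle|\le4\beta^2$. If $K\ge k$, the Gram matrix of these unit tensors is therefore at least $I/2$. Hence
\begin{equation}\label{eq:apriori}
\sum_{m\text{ matched}}\|x_m^+\|^2\|y_m\|^2\|z_m\|^2
\le2\Big\|\sum_{m\text{ matched}}x_m^+\otimes y_m\otimes z_m\Big\|^2
\le2(2\|T\|+\nu)^2\lesssim1 .
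\end{equation}
So the other matched columns contribute $O(\beta^2)$ to $f$. Also $T^\circ(\cdot,\hat y_i,\hat z_i)=\lambda e_j+O(\beta^2)$. Thus $f=\lambda e_j+O(\beta^2+\nu)$.

Bound the norm of the right side of \eqref{eq:col} from above by the triangle inequality, and from below by its $j$th coordinate. This gives \eqref{eq:scalar}.

For a suitable $K$, the vector $f$ has tilt at most $K(\beta^2+\nu)\le\beta/2$, and $f(j)\in[\lambda/2,2\lambda]$. By \eqref{eq:col}, the tilt of $x_i^+$ is at most $(1-\omega')\beta+\omega'\beta/2$, where
\[
\omega'=\frac{\omega f(j)}{(1-\omega)\,bc\,x_i(j)+\omega f(j)}\in[0,1].
\]
If $p\le2\lambda$, then $\omega'\ge\omega/4$.
\end{proof}

Put $\omega_0=P^{-3}$. A matched column is \emph{active} if $\lambda/4\le p\le2\lambda$ and $\omega\ge\omega_0$ in all three modes.

\begin{lemma}[Activation]\label{lem:act}
There is an absolute constant $c_0>0$ with the following property. Let $a,b,c$ start in $[w,\lambda]$, with $w>0$, and be updated cyclically by \eqref{eq:scalar} with $\sum|\zeta|\le c_0$. Then $p\le2\lambda$ at all times. After $8\mu/(\lambda w)+O(1)$ sweeps, the column is active and remains so.
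\end{lemma}

\begin{proof}
Let $\tilde a$ and $\tilde p=\tilde abc=(1-\omega)p+\omega\lambda$ be the updated values before multiplication by $1+\zeta$. Then $\tilde p$ lies between $p$ and $\lambda$, and
\begin{equation}\label{eq:inc}
\mu(\tilde a-a)=(\lambda-\tilde p)\,bc .
\end{equation}
For small $c_0$, every product of factors $1\pm|\zeta|$ lies in $[1/2,2]$. So $p,\tilde p\le2\lambda$ always. Once some $\tilde p$ reaches $\lambda/2$, we have $p\ge\lambda/4$ from then on.

\emph{Growth.} Until that moment, \eqref{eq:inc} gives $\tilde a-a\ge\lambda bc/(2\mu)$. Let $\Pi\in[1/2,1]$ be the running product of the factors $1-|\zeta|$. Then $a/\Pi$, $b/\Pi$ and $c/\Pi$ never decrease, and
\[
u=\frac{\lambda\min(a,b,c)}{4\mu\Pi}
\]
increases by at least $u^2$ in each sweep. While $u\le1$, the value $1/u$ drops by at least $1/2$ per sweep. So $u\ge2$ after $\lceil8\mu/(\lambda w)\rceil+1$ sweeps, and each later sweep at least squares $u$.

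On the other hand, $\min(a,b,c)\le p^{1/3}\le2$ forces $u\le1/\mu$. Hence $\tilde p$ reaches $\lambda/2$ within a constant times $\Lambda_\mu\le P$ further sweeps.

\emph{Bounded imbalance.} In this paragraph all constants are absolute. By \eqref{eq:inc},
\[
\mu(\tilde a^2-a^2)=(\lambda-\tilde p)(\tilde p+p).
\]
The right side is bounded and Lipschitz in $(p,\tilde p)$, and it is the same function in all three modes. So the three increments of one sweep differ by at most a constant times the variation of the sequence $p,\tilde p,p^+,\dots$ in that sweep. The total variation of this sequence is at most $1+4c_0$, because
\[
|\tilde p-p|\le|\lambda-p|-|\lambda-p^+|+2|\zeta|,\qquad|p^+-\tilde p|\le2|\zeta| .
\]
Let $W$ be the largest value taken so far by $\mu a^2$, $\mu b^2$ or $\mu c^2$, including the values with a tilde. The factors $1+\zeta$ change these three quantities by at most $3c_0W$ in total. They therefore differ from each other by at most a constant plus $3c_0W$. The smallest of them is at most $4$. For small $c_0$, it follows that $W$ is at most a constant $C'$.

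Once $p\ge\lambda/4$, we get $b^2c^2=p^2/a^2\ge\mu\lambda^2/(16C')$. This gives $\omega\ge\omega_0$, and the other two modes are the same.
\end{proof}

\begin{lemma}[Contraction]\label{lem:con}
Consider consecutive sweeps, numbered from zero, in which all matched columns are active and \eqref{eq:nu} holds. Suppose that at the start the tilts are at most $\beta\le1/(4K)$ and $|p-\lambda|\le\beta'$, and that $\nu\le1/(4K)^2$. Then throughout sweep $\ell$, all tilts and all errors $\|x\otimes y\otimes z-\lambda e_j^{\otimes3}\|$ of matched columns are
\[
\lesssim(\beta+\beta')e^{-\omega_0\ell/8}+\nu .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:one} and induction, $\beta_\ell=\max\{(1-\omega_0/8)^\ell\beta,\,4K\nu\}$ bounds all tilts throughout sweep $\ell$. By \eqref{eq:scalar}, each update in that sweep satisfies
\begin{equation}\label{eq:weight}
|p^+-\lambda|\le(1-\omega_0)|p-\lambda|+O(\beta_\ell).
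\end{equation}
Unroll this recursion and use $\|x\otimes y\otimes z-\lambda e_j^{\otimes3}\|\le|p-\lambda|+3\beta_\ell$.
\end{proof}

\subsection{The Whole Trajectory}

Sweep $t$ takes the state at time $t$ to the state at time $t+1$. Set
\[
t_l=\lfloor(\tau_l-\sigma)/\gamma\rfloor .
\]
We declare column $i_l$ and coordinate $j_l$ matched in all sweeps $t\ge t_l$. A pair $(i,j)$ with $j\le r$ is \emph{live} while neither of its members is matched.

\emph{Window $l$} consists of the $\lceil20\sigma/\gamma\rceil$ sweeps starting at $t_l$. The windows are disjoint, because $\tau_{l+1}-\tau_l\ge1/P$. Sweeps outside the windows are \emph{quiet}. Let $t_*\lesssim1/\gamma$ be the time at which window $r$ ends, and put $v_{ij}(t)=(X_{ji},Y_{ji},Z_{ji})/\alpha$ at time $t$.

We prove the following claim by induction on $t\le t_*$. If column $i$ was waiting in sweep $t-1$, then for every $j\le n$,
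\begin{align}
\|v_{ij}(t)-\bar v_{ij}(\gamma t)\|_\infty&\le\sigma^{9/8}\psi_{ij}(\gamma t)^2&&\text{if $(i,j)$ was live in sweep $t-1$},\label{eq:Ia}\\
\|v_{ij}(t)\|_\infty&\le4P^2&&\text{otherwise}.\label{eq:Ib}
\end{align}
The claim holds at time $0$. Assume that it holds up to some time $t'<t_*$. Steps 1--3 draw consequences for the sweeps $t\le t'$, and Step 4 proves the claim at time $t'+1$.

\paragraph{Step 1: waiting columns are small.}
Consider a pair that was live in sweep $t-1$, and let $l$ be the first index with $t\le t_l$. Then $\tau_{ij}\ge\tau_l\ge\gamma t+\sigma$. Unless the pair is $(i_l,j_l)$, we also have $\tau_{ij}\ge\tau_l+1/P$. By \eqref{eq:Ia} and Lemma~\ref{lem:clock},
\begin{equation}\label{eq:size}
\|v_{ij}(t)\|_\infty\lesssim\psi_{ij}(\gamma t)\lesssim\frac1{\tau_{ij}-\gamma t},
\qquad
\|v_{ij}(t)\|_\infty\le3P^2\ \text{ if }\ \tau_{ij}-\gamma t\ge\frac1{2P}.
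\end{equation}
Let $m_t$ be the maximum of $1$ and of all $\|v_{ij}(t)\|_\infty$ with $i$ waiting in sweep $t$. From \eqref{eq:Ib} and \eqref{eq:size},
\begin{equation}\label{eq:m}
m_t\lesssim1/\sigma,\qquad m_t\le4P^2\ \text{ in windows},\qquad\sum_t\gamma m_t^2\lesssim1/\sigma .
\end{equation}
By \eqref{eq:opt}, an update changes a scaled waiting entry by $O(\gamma m_t^2)$, which is less than $m_t$. So these entries stay below $2m_t$ during sweep $t$. Since $\alpha m_t\lesssim\gamma/\sigma=\sigma^{3/4}$, condition \eqref{eq:nu} holds with $\nu\lesssim\sigma^{9/4}$.

\paragraph{Step 2: each matched column activates inside its window.}
At time $t_l$ we have $\tau_l-\gamma t_l\in[\sigma,\sigma+\gamma]$. Write $\lambda=\lambda_{j_l}$. By \eqref{eq:Ia} and Lemma~\ref{lem:clock}, all three entries of $v_{i_lj_l}(t_l)$ equal $(1+O(\sigma^{1/8}))/(\lambda\sigma)$. The other scaled entries of column $i_l$ are at most $4P^2$. So its three vectors have tilt at most $\beta_*:=P^3\sigma$, and their norms lie in $[\alpha/(2\lambda\sigma),\lambda]$.

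By Lemma~\ref{lem:one}, the tilts of matched columns never exceed $\beta_*$, and every update has $|\zeta|\lesssim\sigma^2$. There are $O(1/\gamma)$ updates before $t_*$, so
\[
\sum|\zeta|\lesssim\sigma^{1/4},
\]
which is below $c_0/2$. Lemma~\ref{lem:act} applies with $w=\alpha/(2\lambda\sigma)$. It shows that column $i_l$ is active from time $t_l+17\sigma/\gamma$ onward.

\paragraph{Step 3: the residual.}
Apply Lemma~\ref{lem:con} from that time until the next window, with $\beta=\beta_*$ and $\beta'=1$. At least $2\sigma/\gamma=2\sigma^{-3/4}$ sweeps pass before window $l$ ends, and by then the exponential term is below $\sigma^{9/4}$. Hence
\begin{equation}\label{eq:quiet}
R=\sum_{j\le r\text{ unmatched}}\lambda_je_j^{\otimes3}+O(\sigma^{9/4})\qquad\text{in every quiet sweep.}
\end{equation}
Before the first window, \eqref{eq:quiet} follows from Step 1 alone.

During a window, matched columns have $p\le2$ and tilts at most $\beta_*$. So for each unmatched $j\le r$,
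\begin{equation}\label{eq:window}
R(e_j,\cdot,\cdot)=\lambda_je_je_j^\top+O(\sigma).
\end{equation}
Let $\eta_t=\sigma^{9/4}$ in quiet sweeps and $\eta_t=\sigma$ in windows. The windows contain $O(\sigma/\gamma)$ sweeps in total, so \eqref{eq:m} gives
\begin{equation}\label{eq:budget}
\sum_t\gamma\eta_tm_t^2\lesssim\sigma^{5/4}.
\end{equation}

\paragraph{Step 4: closing the induction.}
Fix a pair that is live in sweep $t'$, and drop its indices. Write $\psi_t=\psi(\gamma t)$ and $d_t=\|v(t)-\bar v(\gamma t)\|_\infty$. Apply \eqref{eq:opt} to the three updates of sweep $t$, using \eqref{eq:size}, \eqref{eq:quiet} and \eqref{eq:window}:
\[
v(t+1)=v(t)+\gamma\lambda Q(v(t))+O(\gamma^2\psi_t^3+\gamma\eta_tm_t^2).
\]
By Taylor's theorem, $\bar v(\gamma t)$ obeys the same recursion with error $O(\gamma^2\psi_{t+1}^3)$. We also have
\[
\|Q(v(t))-Q(\bar v(\gamma t))\|_\infty\le\big(2\|\bar v(\gamma t)\|_\infty+d_t\big)d_t,
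\qquad
1+2\gamma\lambda\|\bar v(\gamma t)\|_\infty\le(\psi_{t+1}/\psi_t)^2,
\]
where the second bound comes from Lemma~\ref{lem:clock}. So $D_t=d_t/\psi_t^2$ satisfies $D_0=0$ and
\[
D_{t+1}\le(1+\gamma d_t)D_t+O(\gamma^2\psi_{t+1}+\gamma\eta_tm_t^2).
\]
All times $t\le t'+1$ satisfy $\gamma t\le\tau-\sigma$, so $\sum_t\gamma\psi_t^2\lesssim1/\sigma$. By \eqref{eq:Ia}, this gives $\sum_{t\le t'}\gamma d_t\lesssim\sigma^{1/8}$. By Cauchy--Schwarz, it also gives $\sum_t\gamma^2\psi_{t+1}\lesssim\gamma\sigma^{-1/2}=\sigma^{5/4}$. Together with \eqref{eq:budget}, we obtain $D_{t'+1}\lesssim\sigma^{5/4}$. This proves \eqref{eq:Ia}.

Now take a waiting column $i$ and a coordinate $j$ such that $(i,j)$ is not live. By \eqref{eq:size}, we had $\|v_{ij}\|_\infty\le3P^2$ when $j$ became matched; if $j>r$, this bound held at time $0$. Since then, the windows have changed $v_{ij}$ by $O(\sigma)$ in total, by \eqref{eq:opt} and \eqref{eq:m}. The quiet sweeps have changed it by $O(\sigma^{5/4})$, by \eqref{eq:quiet} and \eqref{eq:budget}. This proves \eqref{eq:Ib} and completes the induction.

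Note that the errors of the $r$ windows add up and do not multiply. This is why an inverse polynomial $\gamma$ is enough.

\paragraph{Step 5: linear convergence.}
At time $t_*$ all $r$ coordinates are matched. By Step 3, all tilts and errors of matched columns are $O(\sigma^{2})$. Run
\[
\ell_*=\big\lceil8\omega_0^{-1}\log\big(1/(\epsilon\sigma^3)\big)\big\rceil
\]
further sweeps. We claim that two conditions persist: $\sum|\zeta|\le c_0$ for each matched column, and all waiting entries are at most $5P^2\alpha$.

While they hold, all matched columns are active, and \eqref{eq:nu} holds with $\nu\lesssim\epsilon\sigma^3$. Indeed, either $k=r$ and no column is waiting, or $\alpha^3=\mu^3\gamma^3\le\epsilon\sigma^3$. Lemma~\ref{lem:con} then shows that in sweep $t_*+\ell$,
\[
\|R\|+|\zeta|\lesssim\sigma^2e^{-\omega_0\ell/8}+\epsilon\sigma^3 .
\]
The sum of the right side over $\ell\le\ell_*$ is $O(\sigma^2)$. So $\sum|\zeta|$ grows by $O(\sigma^2)$, and by \eqref{eq:opt} the waiting entries move by $O(\alpha\gamma\sigma^2)$. Both conditions therefore persist.

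At the end $\|R\|\lesssim\epsilon\sigma^3$, and hence $\|R\|\le\epsilon$. The number of sweeps is $O(t_*+\ell_*)=O(1/\gamma+\log(1/\epsilon))$. If $T=T^\circ$ and $k=r$, then $\nu=0$ and the argument continues for all $\ell$. This proves Theorem~\ref{thm:orth} for proximal ALS. \qed

\subsection{Gradient Descent}\label{sec:gd}

A gradient step satisfies the identity in \eqref{eq:opt}, with $R$ the residual before the step. It satisfies \eqref{eq:col} with $x_m$ in place of $x_m^+$ in $f$, and with $\omega=b^2c^2/\mu$. We read \eqref{eq:nu} with $x_m$ as well. Equation \eqref{eq:scalar} becomes
\[
a^+=(1+\zeta)\tilde a,\qquad\tilde a=a+(\lambda-p)bc/\mu,
\]
and the three norms are now updated simultaneously.

\begin{lemma}\label{lem:gd}
For these updates with $\mu\ge100$, the conclusions of Lemma~\ref{lem:act} hold, and $a,b,c\le2$ at all times. Inequality \eqref{eq:weight} holds for active columns.
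\end{lemma}

\begin{proof}
Suppose that $a,b,c\le2$, and let $\tilde p=\tilde a\tilde b\tilde c$. Since $-p\le\lambda-p\le1$, we have $0.84\,a\le\tilde a\le2.04$, and likewise for $b$ and $c$. The mean value theorem gives
\[
\tilde p-p=\bar\omega(\lambda-p),\qquad\frac{a^2b^2+a^2c^2+b^2c^2}{2\mu}\le\bar\omega\le\frac12 .
\]
So $\tilde p$ lies between $p$ and $\lambda$, and $p\le2\lambda$ persists as before. Next,
\[
\tilde a^2-\tilde b^2=(a^2-b^2)\big(1-(\lambda-p)^2c^2/\mu^2\big).
\]
Differences of squares can thus grow only through the factors $1+\zeta$, and for small $c_0$ they stay below $2$. Since $\min(a,b,c)^2\le2^{2/3}$, the bound $a,b,c\le2$ persists.

While $p<\lambda/2$, we have $\tilde a-a\ge\lambda bc/(2\mu)$, so the growth argument of Lemma~\ref{lem:act} applies. Afterwards $p\ge\lambda/4$ and $bc\ge\lambda/8$. This gives $\omega,\bar\omega\ge\lambda^2/(64\mu)\ge\omega_0$, and \eqref{eq:weight} follows.
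\end{proof}

Apart from Lemma~\ref{lem:act} and \eqref{eq:weight}, the proof for ALS used four properties of that method: $\omega\le1$, the bound \eqref{eq:apriori} on the matched weights, $\|R\|\lesssim1$, and $\mu\lesssim1$. For gradient descent, the first three hold at each step by induction. They follow from $a,b,c\le2$ and \eqref{eq:nu}, which now concern only the state before the step. The fourth holds because $\mu\le P$. Lemmas~\ref{lem:one} and~\ref{lem:con} and Steps 1--5 therefore apply, and the proof of Theorem~\ref{thm:orth} is complete. \qed

\section{Assembling the Two Stages}\label{sec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $C_3$, the lower bound on $L$ gives
\[
\varphi^{L-3}/\kappa^2\ge\log(4r/\epsilon)+\tfrac L2\log r+2C_1\log P .
\]
This says that $4rq_L\le\epsilon'\gamma^2$. By Theorem~\ref{thm:white}, we can apply Theorem~\ref{thm:orth} to $T^{(L)}$ with dimension $r$, $\Gamma=1$ and accuracy $\epsilon'$. This gives the stated number of sweeps.

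Multiplication by $F_L,\dots,F_1$ is a linear map that sends $T^{(L)}$ to $T$ and rank-one tensors to rank-one tensors. We have $\|F_1\|_{\rm op}\le\|T\|$, and $\|F_\ell\|_{\rm op}\le\|T^{(\ell-1)}\|=\sqrt r$ for $\ell\ge2$. The final error is therefore at most $r^{L/2}\epsilon'\|T\|=\epsilon\|T\|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Since $n\ge r$, the smoothed factors have full column rank almost surely. Condition on all columns of $C$ except $c_j$, and take a unit vector orthogonal to them. Its inner product with $c_j$ is Gaussian with variance $\rho^2/n$. So $c_j$ is within $\delta\rho/(r\sqrt n)$ of their span with probability at most $\delta/r$.

The rows of $C^\dagger$ have norms equal to the reciprocals of these distances. With probability at least $1-\delta$, the least singular value of $C$ is therefore at least $\delta\rho/(r^{3/2}\sqrt n)$. By Markov's inequality, $\|C\|\le\sqrt r\,(M+\rho/\sqrt\delta)$ with probability at least $1-\delta$. On both events, Assumption~\ref{as:rank} holds with $\kappa=n^3(1+M/\rho)/\delta^2$.

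Take $\mu=\epsilon r^{-L/2}$ for ALS, or $\mu=100$ for gradient descent. In either case $\Lambda_\mu$ grows at most logarithmically in $L$. So the condition on $L$ in Theorem~\ref{thm:main} is met by a large constant multiple of $\log\kappa+\log\log(16k/(\epsilon\delta))$. Each whitening step and each sweep costs $\mathrm{poly}(n,k)$ operations.
\end{proof}

\section{Conclusion and Discussions}

For tensors with linearly independent factors, quadratic overparametrization is not inherent to local search. A few Gram--Schmidt steps find a norm in which the components are nearly orthogonal. In that norm, a small random initialization assigns each component its own column, so $r$ columns are enough.

The results have clear limits. They assume exact arithmetic, and we have not analyzed noise in the input to Stage 1. The polynomial in Theorem~\ref{thm:orth} has a large degree, so we claim no speed advantage over algebraic algorithms. The overcomplete case $r>n$ is not covered.

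Two questions seem the most natural. Does ALS with $\mu=0$ converge on whitened tensors with a nearly linear number of columns? And how far from orthogonal can the factors be before Stage 2 needs whitening at all?

\begin{thebibliography}{99}\small
\bibitem{aghkt} A.~Anandkumar, R.~Ge, D.~Hsu, S.~Kakade and M.~Telgarsky. Tensor decompositions for learning latent variable models. \emph{JMLR}, 2014.
\bibitem{asv} D.~Arvanitakis, V.~Srinivas and A.~Vijayaraghavan. Guarantees for alternating least squares in overparameterized tensor decompositions. \emph{NeurIPS}, 2025.
\bibitem{open} D.~Arvanitakis et al. Open problem: How much overparametrization is needed for ALS in tensor decomposition? \emph{COLT}, 2026.
\bibitem{bgoww} P.~B\"urgisser, A.~Garg, R.~Oliveira, M.~Walter and A.~Wigderson. Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory. \emph{ITCS}, 2018.
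\bibitem{grwz} R.~Ge, Y.~Ren, X.~Wang and M.~Zhou. Understanding deflation process in over-parametrized tensor decomposition. \emph{NeurIPS}, 2021.
\bibitem{harshman} R.~Harshman. Foundations of the PARAFAC procedure. \emph{UCLA Working Papers in Phonetics}, 1970.
\bibitem{hu} N.~Hu, M.~Iwen, D.~Needell and R.~Wang. Convergence of the alternating least squares algorithm for CP tensor decompositions. arXiv:2505.14037.
\bibitem{jgka} M.~Janzamin, R.~Ge, J.~Kossaifi and A.~Anandkumar. Spectral learning on matrices and tensors. arXiv:2004.07984.
\bibitem{kn} G.~Kempf and L.~Ness. The length of vectors in representation spaces. In \emph{Algebraic Geometry}, Springer, 1979.
\bibitem{kiers} H.~Kiers. A three-step algorithm for CANDECOMP/PARAFAC analysis of large data sets with multicollinearity. \emph{J.~Chemometrics}, 1998.
\bibitem{lra} S.~Leurgans, R.~Ross and R.~Abel. A decomposition for three-way arrays. \emph{SIAM J.~Matrix Anal.\ Appl.}, 1993.
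\bibitem{lkn} N.~Li, S.~Kindermann and C.~Navasca. Some convergence results on the regularized alternating least-squares method for tensor decomposition. \emph{Linear Algebra Appl.}, 2013.
\bibitem{navasca} C.~Navasca, L.~De Lathauwer and S.~Kindermann. Swamp reducing technique for tensor decomposition. \emph{EUSIPCO}, 2008.
\bibitem{rnwl} Y.~Ren, E.~Nichani, D.~Wu and J.~Lee. Emergence and scaling laws in SGD learning of shallow neural networks. \emph{NeurIPS}, 2025.
\bibitem{sv} V.~Sharan and G.~Valiant. Orthogonalized ALS: A theoretically principled tensor decomposition algorithm for practical use. \emph{ICML}, 2017.
\bibitem{ss} N.~Singh and E.~Solomonik. Alternating Mahalanobis distance minimization for accurate and well-conditioned CP decomposition. \emph{SIAM J.~Sci.\ Comput.}, 2023.
\bibitem{vdd} F.~Verstraete, J.~Dehaene and B.~De Moor. Normal forms and entanglement measures for multipartite quantum states. \emph{Phys.\ Rev.~A}, 2003.
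\bibitem{wang} X.~Wang, C.~Wu, J.~Lee, T.~Ma and R.~Ge. Beyond lazy training for over-parameterized tensor decomposition. \emph{NeurIPS}, 2020.
\bibitem{xuyin} Y.~Xu and W.~Yin. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. \emph{SIAM J.~Imaging Sci.}, 2013.
\bibitem{valg} D.~Zhang, X.~Tang, X.~Yin, X.~Chen, J.~Qian and D.~Zou. VALG: An agentic system for ML theory research. arXiv:2608.13060.
\end{thebibliography}
\end{document}
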